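\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathsf{E}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\MSE}{\mathsf{MSE}}
\newcommand{\AMSE}{\mathsf{AMSE}}
\newcommand{\AR}{\textsc{ar}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\ol}{\overline}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf Tail postcoloring under growing persistence:\\ uniform risk expansion and minimax optimality}
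\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tail postcoloring rescales a kernel estimator of the long-run variance by a factor computed from a parametric model. It was designed for strong autocorrelation, yet its bias and variance have been derived only for a fixed process and one order of bandwidth. We derive them for autoregressive coloring models of order $m=o(n^{1/2})$ and every bandwidth $\ell=o(n)$, uniformly over a class of nonlinear processes whose correlation time $\tau$ may grow at any rate $o(n)$. With $\AR(1)$ coloring and a kernel of order $p$, the best relative mean-squared error is in general of order $(\tau/n)^{2p/(2p+1)}$. A growing coloring order reduces it to $n^{-2s/(2s+1)}+\tau/n$, where $s$ is the smoothness of the short-memory component. We prove that this rate is minimax. When the second term dominates, the risk is asymptotic to $4\tau/n$, and the constant $4$ is optimal. In that regime every quadratic estimator, whatever its kernel and bandwidth, loses a factor of order at least $\log(n/\tau)$.
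\end{abstract}

\section{Introduction}

The long-run variance sets the scale on which the mean of a dependent sample is judged. It appears as the spectrum at the origin in time series analysis \citep{parzen}, in robust standard errors in econometrics \citep{nw,andrews}, and as the Monte Carlo error of a Markov chain \citep{vats}. In each field the difficult case is strong positive autocorrelation.

For a stationary series $\{X_i\}$ with mean $\mu$ and autocovariances $\gamma_k$, the long-run variance is $v=\sum_k\gamma_k$. Its kernel estimator is
\begin{equation}\label{eq:kernel}
\tilde v=\sum_{|k|<n}K(k/\ell)\tilde\gamma_k,\qquad
\tilde\gamma_k=\frac1n\sum_{i=|k|+1}^n(X_i-\bar X_n)(X_{i-|k|}-\bar X_n).
\end{equation}
Remedies for its bias include prewhitening \citep{am,cp}, flat-top kernels \citep{politis} and lugsail kernels \citep{vats,kf}. \citet{lc} proposed tail postcoloring, which multiplies $\tilde v$ by a parametric estimate of $v/M$, where $M=\sum_kK(k/\ell)\gamma_k$. Their main result, Theorem 3.1, gives the bias and variance for a fixed process when $\ell\asymp n^{1/(2p+1)}$ and $p$ is the order of $K$. In that limit the bandwidth eventually dwarfs the correlation time, and the coloring model changes only the constant in the bias. The theorem therefore does not describe the situation that motivates the method, in which a substantial part of $v$ lies beyond lag $\ell$.

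In this article the correlation time $\tau$ may grow with $n$, and it may be smaller or larger than $\ell$. We obtain three results.
\begin{enumerate}
\item One bias and variance expansion holds for all $\ell,\tau=o(n)$, for coloring models of fixed or growing order (Theorem \ref{thm:main}).
\item Postcoloring of growing order has relative risk $O(n^{-2s/(2s+1)}+\tau/n)$, with tuning that does not involve $\tau$. This rate is minimax, and the estimator attains the exact minimax constant when $\tau\gg n^{1/(2s+1)}$ (Corollary \ref{cor:opt} and Theorem \ref{thm:lower}).
\item In that regime the rate is missed by $\AR(1)$ postcoloring at every bandwidth, and by every quadratic estimator (Propositions \ref{prop:ar1} and \ref{prop:quad}).
\end{enumerate}

Section \ref{sec:setting} describes the setting and Section \ref{sec:main} states these results. Section \ref{sec:general} treats arbitrary coloring models. Section \ref{sec:disc} relates the results to earlier work, in particular that of \citet{berk} and \citet{xl} on autoregressive spectral estimation. The proofs are in the appendix.

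\section{Notation, setting and the tail postcoloring technique}\label{sec:setting}

For $g(z)=\sum_kg_kz^k$ on the unit circle, $|g|_r$ is the $\ell^r$ norm of the coefficients, $\int g$ is the average over the circle, $\ip{g}{g'}=\int g\ol{g'}$ and $g_+=\sum_{k\ge1}g_kz^k$. We write $L$ for the lag operator, $\|\cdot\|_r$ for the $\mathcal L^r$ norm of a random variable, and $\|\cdot\|=\|\cdot\|_2$. Put
\[
f(z)=\sum_k\gamma_kz^k,\qquad W(z)=\sum_kK(k/\ell)z^k,\qquad\text{so that}\quad v=f(1),\quad M=\int Wf .
\]
The kernel, the numbers $q\in\mathbb N$, $s>1/2$, $\nu>4$, $C_0\ge2$, and a summable sequence $(\delta_i^\star)$ are fixed. Positive constants $c,C$ depend only on these. Everything else may vary with $n$.

\begin{assumption}\label{as:K}
The kernel $K$ is even, $K(0)=1$, $|K(t)|\le C(1+|t|)^{-2}$, and $K$ has finitely many discontinuities. For some $p\in\mathbb N$, the limit $B=\lim_{t\downarrow0}\{K(t)-1\}/t^p$ is finite and nonzero.
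\end{assumption}

Let $A=\int_0^\infty K^2(t)\,dt$. We call such a kernel \emph{positive} if it is also positive semidefinite with a positive integral. The Bartlett, Parzen and quadratic spectral kernels are positive.

Following \citet{wu}, let $Z_i$ be a time-invariant function of $(\ldots,\varepsilon_{i-1},\varepsilon_i)$, where the $\varepsilon_i$ are independent and identically distributed. Let $\delta_{r,i}(Z)$ be the $\mathcal L^r$ norm of the change in $Z_i$ when $\varepsilon_0$ is replaced by an independent copy, and let $\Delta_r(Z)=\sum_{i\geq0}\delta_{r,i}(Z)$.

\begin{assumption}\label{as:Z}
$\E Z_0=0$, $\|Z_0\|_\nu\le C_0$ and $\delta_{4,i}(Z)\le\delta^\star_i$ for all $i\ge0$.
\end{assumption}

We take the constants large enough to admit independent standard normal $Z_i$. Persistence is introduced by a real polynomial
\begin{equation}\label{eq:alpha}
\alpha(z)=\prod_{j=1}^q(1-r_jz),\qquad |r_j|<1,\quad |1-r_j|\le C_0(1-|r_j|).
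\end{equation}
The $r_j$ may be zero, complex or repeated, and may approach one at different speeds. The \emph{correlation time} is
\[
\tau=\sum_{j=1}^q\frac{1+r_j}{1-r_j}=\sum_{j=1}^q\frac{1-|r_j|^2}{|1-r_j|^2}.
\]

\begin{definition}[Model class]
The class $\cP_s(T)$ consists of the stationary solutions of
\[
\alpha(L)\beta(L)(X_i-\mu)=\sigma Z_i,\qquad \mu\in\mathbb R,\quad\sigma>0,\quad\tau\le T.
\]
Here the $Z_i$ are uncorrelated, have unit variance and satisfy Assumption \ref{as:Z}. Both $\beta$ and $1/\beta$ are real power series with constant term one whose coefficients $g_j$ satisfy $\sum_{j\ge0}(1+j)^s|g_j|\le C_0$.
\end{definition}

The $Z_i$ need not be martingale differences. Consider any fixed series that satisfies the moment and dependence conditions of \citet{lc}, with $\sum_k|k|^s|\gamma_k|<\infty$ and $f>0$. By the weighted Wiener--L\'evy theorem applied to $\log f$, it has this form with $\alpha=1$ and suitable constants. The class then also contains its images under the filters $1/\alpha(L)$.

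Like \citet{andrews} and \citet{lc}, we use a truncated mean-squared error. As $v$ may diverge, we measure relative error:
\[
\MSE_h(\hat v;R)=\E\min\{(\hat v/v-1)^2/R,\ h\}.
\]
We write $\AMSE(\hat v)\sim R_n$ if $\lim_{h\to\infty}\limsup_{n\to\infty}|\MSE_h(\hat v;R_n)-1|=0$.

Now let $f_\theta$ be the function $f$ under a parametric coloring model. The tail postcolored estimator of \citet{lc} is
\begin{equation}\label{eq:tail}
\hat v=\eta(\hat\theta)\,\tilde v,\qquad \eta(\theta)=f_\theta(1)\Big/\int Wf_\theta .
\end{equation}
Put $\kappa_p=\sum_k|k|^p\gamma_k/v$ and $\xi_p=\kappa_p-\kappa_p(\theta_\star)$, where $\theta_\star$ is the limit of $\hat\theta$. For a fixed process, $\hat\theta-\theta_\star=O_p(n^{-1/2})$ and $\ell\asymp n^{1/(2p+1)}$, their Theorem 3.1 and Corollary 3.2 give
\begin{equation}\label{eq:old}
\AMSE(\hat v)\sim\frac{B^2\xi_p^2}{\ell^{2p}}+\frac{4A\ell}{n},\qquad\text{minimized for $\xi_p\neq0$ at}\quad
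\ell\sim\Big(\frac{pB^2\xi_p^2n}{2A}\Big)^{1/(2p+1)}.
\end{equation}

\section{Tail postcoloring under growing persistence}\label{sec:main}

\subsection{Motivations}

Two things change when $\tau$ is comparable with $\ell$ or larger. First, $\eta(\hat\theta)$ no longer tends to one, and its sampling error matters as much as that of $\tilde v$. Second, $Wf$ is concentrated on frequencies of order $1/\tau$, so the kernel cannot correct errors that the coloring model makes at higher frequencies. The model must be rich enough to absorb them. We therefore let its order vary.

\begin{definition}[$\AR(m)$ postcoloring]
Let $\hat\Phi(z)=1-\sum_{j=1}^m\hat\phi_jz^j$ be obtained by least squares regression of $X_i$ on $1,X_{i-1},\ldots,X_{i-m}$ over $m<i\le n$. The estimator \eqref{eq:tail} is then
\[
\hat v_{\ell,m}=\frac{|\hat\Phi(1)|^{-2}}{\int W|\hat\Phi|^{-2}}\;\tilde v .
\]
If $\hat\Phi$ is not unique or vanishes somewhere in the closed unit disc, set $\hat v_{\ell,m}=\tilde v$.
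\end{definition}

Let $\Phi_m$ and $\sigma_m^2$ be the population prediction polynomial and prediction error variance of order $m$. Define
\[
f_m=\frac{\sigma_m^2}{|\Phi_m|^2},\qquad w=\frac f{f_m},\qquad M_m=\int Wf_m,\qquad D=\frac{Wf_m}{M_m},\qquad \Theta=\frac{z^m\ol{\Phi_m}}{\Phi_m}.
\]
The ratio $w$ measures misspecification. For a positive kernel, $D$ is a probability density on the circle. The relative bias and the variance are described by
\begin{equation}\label{eq:bS}
b=\frac{\int Dw}{w(1)}-1,\qquad \Sigma=2\int\psi^2,\qquad \psi=\frac{Wf}{M}+2w\re d,
\end{equation}
where
\[
d=\frac{z(1-\Theta)}{1-z}-D_++\Theta\,(\ol\Theta D)_+ .
\]
The first term of $\psi$ comes from $\tilde v$, and the second from the estimated coloring factor. We call the coloring model \emph{well specified} if $\beta$ is a polynomial of degree at most $m-q$.

\subsection{Bias, variance and optimality}

\begin{theorem}[Bias and variance]\label{thm:main}
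Let $K$ be positive. Take any sequence of models in $\cP_s(\infty)$ and any $\ell\ge1$ and $m\ge q$ such that
\[
N=\ell+m+\tau=o(n),\qquad m=o(n^{1/2}).
\]
(i) There are centered random variables $Q_n$, with $nQ_n^2/N$ uniformly integrable, such that
\[
\hat v_{\ell,m}/v=(1+b)(1+Q_n)+o_p\{(N/n)^{1/2}\}.
\]
(ii) If $N\to\infty$, then $n\Var(Q_n)=\Sigma+o(N)$, and
\[
\Sigma=\begin{cases}4A\ell+o(N),&\text{if }\ell/(m+\tau)\to\infty;\\
4(m+\tau+\Lambda)+o(N),&\text{if $m\to\infty$ or the model is well specified.}\end{cases}
\]
Here $\Lambda=|(\ol\Theta D)_+|_2^2\le C\ell$, and $\Lambda=0$ if $K(k/\ell)=0$ for all $k>m$.

\noindent(iii) We have $b=0$ if the model is well specified, and in every case
\[
|b|\le Cm^{-s}\min\{1,(m+\tau)/\ell\}^{\min(p,s)}.
\]
Consequently, if $N\to\infty$ and $b^2+N/n=O(R_n)$, then
\begin{equation}\label{eq:mse}
\lim_{h\to\infty}\limsup_{n\to\infty}\Big|\MSE_h(\hat v_{\ell,m};R_n)-\frac{b^2+(1+b)^2\Sigma/n}{R_n}\Big|=0 .
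\end{equation}
\end{theorem}

The theorem holds along every sequence of models, so it is uniform over $\cP_s(T_n)$ when $T_n=o(n)$. For a fixed process, fixed $m$, $s\ge p$ and $\ell\asymp n^{1/(2p+1)}$, it reduces to \eqref{eq:old}. For a well-specified model and bounded $N$, part (i) gives the parametric rate. The bound $|b|\le Cm^{-s}$ does not involve $\tau$, which leads to the following result.

\begin{corollary}[Optimality]\label{cor:opt}
Let $K$ be positive, $m\asymp n^{1/(2s+1)}$, $1\le\ell=O(m)$ and $q\le T_n=o(n)$. Put
\[
R_n^\star=n^{-2s/(2s+1)}+T_n/n .
\]
(i) $\lim_{h}\limsup_n\sup_{\cP_s(T_n)}\MSE_h(\hat v_{\ell,m};R_n^\star)<\infty$.

\noindent(ii) If $T_n/n^{1/(2s+1)}\to\infty$, then $\lim_{h}\limsup_n\sup_{\cP_s(T_n)}\MSE_h(\hat v_{\ell,m};4T_n/n)\le1$.

\noindent(iii) $\AMSE(\hat v_{\ell,m})\sim4\tau/n$ along every sequence in $\cP_s(T_n)$ with $\tau/n^{1/(2s+1)}\to\infty$.
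\end{corollary}

The tuning uses neither $\tau$ nor $q$. Each part has a matching lower bound, in which the infimum is over all estimators $\check v$.

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $q\le T_n=o(n)$.

\noindent(i) $\liminf_n\inf_{\check v}\sup_{\cP_s(T_n)}\MSE_1(\check v;R_n^\star)>0$.

\noindent(ii) If $T_n\to\infty$, then $\lim_h\liminf_n\inf_{\check v}\sup_{\cP_s(T_n)}\MSE_h(\check v;4T_n/n)\ge1$.

\noindent(iii) Let $\alpha=\alpha_n$ satisfy \eqref{eq:alpha} with $\tau\to\infty$ and $\tau=o(n)$. Let $\mathcal N_n$ consist of the stable models $\alpha^\dagger(L)X_i=Z_i$ with independent standard normal $Z_i$, $\deg\alpha^\dagger\le\deg\alpha$ and $\sup_{|z|=1}|\alpha^\dagger/\alpha-1|\le(\tau/n)^{1/4}$. Then
\[
\lim_h\liminf_n\inf_{\check v}\sup_{\mathcal N_n}\MSE_h(\check v;4\tau/n)\ge1.
\]
\end{theorem}

Thus the costs of persistence and of unknown short-run dynamics add. When $\tau\gg n^{1/(2s+1)}$, postcoloring is as efficient as the best estimator in the Gaussian parametric model with $\mu$, $\sigma$ and $\beta=1$ known.

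\subsection{Theoretical comparison}

We first consider $\AR(1)$ coloring, the main implementation in \citet{lc}. Its optimal risk is still given by \eqref{eq:old}, but $\xi_p$ grows like $\tau^p$. The two costs therefore multiply.

\begin{proposition}[$\AR(1)$ coloring]\label{prop:ar1}
Let $q=m=1$ and let $K$ be positive with $p\le s$. Consider models $X_i=rX_{i-1}+U_i$ in $\cP_s(\infty)$, where $U_i=\sigma\beta(L)^{-1}Z_i$ is a fixed process, $r\uparrow1$ and $\tau=o(n)$. Let $\lambda$ be the ratio of the long-run variance of $U$ to its variance. Suppose that $\lambda\ne1$ and $1\le\ell=o(n)$. Then $\hat v_{\ell,1}/v\to1$ in probability if and only if $\ell/\tau\to\infty$. Moreover, $\AMSE(\hat v_{\ell,1})\sim R_n$ for a sequence satisfying
\[
R_n\ge\{1+o(1)\}(2p+1)\,\big|Bp!\,(1-\lambda^p)\big|^{2/(2p+1)}\Big(\frac{A\tau}{pn}\Big)^{2p/(2p+1)},
\]
with equality at the bandwidth in \eqref{eq:old}. The same holds if $\hat\phi_1$ is replaced by $\tilde\gamma_1/\tilde\gamma_0$.
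\end{proposition}

A better kernel alone cannot reach the optimal rate either. The next result covers flat-top, lugsail and batch means estimators with any nonrandom tuning, even tuning that uses $T_n$.

\begin{proposition}[Quadratic estimators]\label{prop:quad}
Let $T_n\to\infty$ and $T_n=o(n)$. Let $\check v=\sum_{i,j=1}^nH_{ij}X_iX_j$ with $H$ nonrandom. For all large $n$, there is a Gaussian $\AR(1)$ model in $\cP_s(T_n)$ under which, with probability at least $1/324$,
\[
(\check v/v-1)^2\ge c\,(T_n/n)\log(n/T_n).
\]
\end{proposition}

\begin{example}
Let $X_i=rX_{i-1}+\varepsilon_i+\vartheta\varepsilon_{i-1}$ with standard normal $\varepsilon_i$, fixed $0<|\vartheta|<1$ and $\tau=n^{1/2}$. Then $\lambda-1=2\vartheta/(1+\vartheta^2)$. With the Bartlett kernel, optimally tuned $\AR(1)$ postcoloring has risk $3^{1/3}|\lambda-1|^{2/3}n^{-1/3}$ to first order. The choice $\ell=m=\lceil n^{1/3}\rceil$ gives $4n^{-1/2}$.
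\end{example}

\section{Generalization and extension}\label{sec:general}

When the bandwidth exceeds the correlation time, we need neither an autoregressive coloring model nor positivity of $K$ or $f$.

\begin{theorem}[General coloring models]\label{thm:general}
Let $K$ satisfy Assumption \ref{as:K}. Let $\alpha(L)(X_i-\mu)=Z_i$ with $\alpha$ as in \eqref{eq:alpha}, where $Z$ satisfies Assumption \ref{as:Z}, may be correlated, and has long-run variance $v_Z\ge1/C_0$. Let $\ell/\tau\to\infty$ and $\ell=o(n)$. Suppose that $\eta(\hat\theta)=\eta_\star+o_p\{(\ell/n)^{1/2}\}$ for some nonrandom $\eta_\star\to1$. Then the estimator \eqref{eq:tail} satisfies
\[
\AMSE(\hat v)\sim(\eta_\star M/v-1)^2+4A\ell/n .
\]
\end{theorem}

In the setting of \citet{lc}, take $\alpha=1$ and $\eta_\star=\eta(\theta_\star)$. Their derivative bounds, taken uniformly in $\ell$, give $\eta(\hat\theta)-\eta_\star=O_p(n^{-1/2})$. Dominated convergence gives $\eta_\star M/v-1=B\xi_p\ell^{-p}+o(\ell^{-p})$. Hence \eqref{eq:old} is a special case for all kernels in Assumption \ref{as:K}. That assumption asks for more decay than their square integrability; see \citet{jansson} on the need for a pointwise envelope.

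\section{Discussion and comparison with similar approaches}\label{sec:disc}

The estimator is that of \citet{lc} with a richer coloring model. It is also close to the autoregressive spectral estimator of \citet{berk}; see \citet{dhl}. Indeed, with a Yule--Walker fit and $K(k/\ell)=0$ for $k>m$, postcoloring returns exactly the long-run variance of the fitted autoregression. Our contribution is the risk theory, whose nearest predecessors are the following.
\begin{itemize}
\item \citet{berk} obtained the relative variance $4m/n$ for a fixed linear process. \citet{xl} found the exact dependence of the asymptotic variance on the poles of a fixed, correctly specified autoregression, and \citet{nh} derived such formulas from reproducing kernels and rational orthonormal bases. The expression $m+\tau$ and these tools come from that literature. Here the roots move with $n$, the model may be wrong, and the process may be nonlinear.
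\item \citet{pn} and \citet{muller} study local-to-unity models, in which $\tau\asymp n$. \citet{gp} develop limit theory for means, autocovariances and quadratic forms of linear processes near the boundary of stationarity.
\item \citet{samarov} gives lower bounds for spectral estimation over fixed smoothness classes, and \citet{potscher} shows that the problem is ill-posed without suitable restrictions. Theorem \ref{thm:lower} quantifies the deterioration as persistence grows. We know of no earlier determination of the rate $R_n^\star$ or of the constant $4$ over a nonparametric class of this kind.
\item The inequality of \citet{baxter} compares finite and infinite predictors. Its constants depend on the process, also in versions that are uniform in the forecast horizon \citep{yang}. Lemma \ref{lem:baxter}, the key to our proofs, bounds the \emph{ratio} of the two prediction polynomials with constants free of the $r_j$.
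\end{itemize}
Some questions remain open. Our risk is truncated, our choice of $m$ uses $s$, and \eqref{eq:alpha} excludes seasonal near-unit roots. When $T_n=O(n^{1/(2s+1)})$ we identify the minimax rate but not the constant.

\appendix
\section{Technical proofs}

\subsection{Proof of main results}

For the upper bounds we may take $\mu=0$ and $\sigma=1$. Put $F=1/(\alpha\beta)$ and $\rho=\Phi_mF$. Then $X_i=F(L)Z_i$, $f=|F|^2$, $\sigma_m^2=|\rho|_2^2\ge1$ and $w=|\rho|^2/\sigma_m^2$. Let $\epsilon_n=(N/n)^{1/2}$ and
\[
\cQ(g)=\frac1n\sum_kg_k\sum_{i=1}^n\{Z_iZ_{i-|k|}-\E(Z_iZ_{i-|k|})\}.
\]
We first collect some facts used throughout. Lemmas \ref{lem:baxter}--\ref{lem:edge} are proved in Section \ref{sec:lemmas}.

\paragraph{Rational spaces.}
Let $\Phi$ be a real polynomial of degree at most $m$ with no zero in the closed disc. Put $\cU(\Phi)=\{zP/\Phi:\deg P<m\}$, with $P$ a complex polynomial, and $\Theta_\Phi=z^m\ol\Phi/\Phi$. We use the following standard facts \citep[Chapter 5]{gmr}. With $\mathbb H^2$ the Hardy space, $\cU(\Phi)=z\mathbb H^2\ominus z\Theta_\Phi\mathbb H^2$. The orthogonal projection onto $\cU(\Phi)$ and its reproducing kernel are
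\[
\Pi g=g_+-\Theta_\Phi(\ol{\Theta_\Phi}g)_+,\qquad
e_\zeta(z)=z\bar\zeta\,\frac{1-\ol{\Theta_\Phi(\zeta)}\Theta_\Phi(z)}{1-\bar\zeta z}\quad(|\zeta|=1).
\]
Thus, with a dot denoting a derivative,
\begin{equation}\label{eq:kappa}
\varkappa(\Phi):=\sup_{u\in\cU(\Phi)}\frac{|u(1)|^2}{|u|_2^2}=|e_1|_2^2=e_1(1)=m-\frac{2\dot\Phi(1)}{\Phi(1)}.
\end{equation}
Setting $r_j=0$ for $q<j\le m$, an orthonormal basis of $\cU(\alpha)$ is
\[
\chi_j=\frac{z(1-|r_j|^2)^{1/2}}{1-r_jz}\prod_{k<j}\frac{z-\ol{r_k}}{1-r_kz}\qquad(j=1,\ldots,m).
\]

\paragraph{Weighted norms.}
Let $t_j=1/(1-|r_j|)$. By \eqref{eq:alpha}, $|1-r_j|\asymp1/t_j$, $\tau\asymp\max_jt_j$ and $v\asymp\prod_jt_j^2$. Define
\[
|g|_*=\sum_k|g_k|\{1+|k|/(m+\tau)\}^s,
\]
and let $[g]_r$ be the $\ell^r$ norm of $g_k(1+|k|/N)^{1/2}$. The weights are submultiplicative. Hence $|gg'|_*\le|g|_*|g'|_*$, $[gg']_2\le[g]_1[g']_2$ and $[g]_1\le|g|_*$. Summing geometric series gives
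\[
\Big|\frac1{1-r_jz}\Big|_*\le Ct_j,\qquad\Big[\frac1{1-r_jz}\Big]_2\le Ct_j^{1/2},\qquad
\Big|\frac{z-\ol{r_j}}{1-r_jz}\Big|_*=\Big|\frac{(1-|r_j|^2)z}{1-r_jz}-\ol{r_j}\Big|_*\le C.
\]
Also $|\beta|_*$, $|1/\beta|_*$ and $|z^k|_*$ for $|k|\le m$ are at most $C$. For $j>q$, $\chi_j$ is $z^{j-q}$ times one common product of $q$ Blaschke factors. It follows that
\begin{gather}
|\chi_j|_*\le Ct_j^{1/2},\qquad|\chi_j|_\infty\le Ct_j^{-1/2},\qquad\Big[\sum_ja_j\chi_j\Big]_2\le C|a|_2,\label{eq:chi}\\
|F|_*\le Cv^{1/2},\qquad[F]_2\le C(v/\tau)^{1/2},\qquad[W]_1\le C\ell,\qquad[W]_2\le C\ell^{1/2},\label{eq:FW}
\end{gather}
where the last two bounds use the decay of $K$. In particular, $|f|_*\le Cv$ and $\gamma_0\le Cv/\tau$.

Let $K$ be positive. Its Fourier transform is nonnegative, continuous and positive at zero. By Poisson summation, $W\ge0$, and $W(e^{i\omega})\ge c\ell$ for $|\omega|\le c/\ell$. Since $|1-r_jz|\le|1-r_j|+|1-z|$, we also have $f(e^{i\omega})\ge cv$ for $|\omega|\le1/\tau$. Lemma \ref{lem:baxter} gives $c\le w\le C$, so
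\begin{equation}\label{eq:M}
M_m\asymp M\ge cv\ell/(\ell+\tau),\qquad 0\le D\asymp Wf/M\le C(\ell+\tau).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Step 1: the kernel estimator.}
Let $\ddot v=n^{-1}\sum_{i,j=1}^nK\{(i-j)/\ell\}X_iX_j$. The row sums of the weights $K\{(i-j)/\ell\}$ are $O(\ell)$, and $\|\sum_ia_iX_i\|^2\le Cv|a|_2^2$. Expanding \eqref{eq:kernel} and using the Cauchy--Schwarz inequality gives $\E|\tilde v-\ddot v|\le Cv\ell/n$. As $|kK(k/\ell)|\le C\ell$, also $|\E\ddot v-M|\le Cv\ell/n$.

Substitute $X_iX_{i-k}=\sum_{j,l}F_jF_lZ_{i-j}Z_{i-k-l}$ in $\ddot v$. Lemma \ref{lem:edge} applies to the sequences $\ol F,F,W$, with either $W$ or $F$ in the last position. By \eqref{eq:FW},
\begin{equation}\label{eq:step1}
\tilde v=M+\cQ(W|F|^2)+O_p\Big[\frac vn\Big\{\ell+N^{1/2}\min(\ell^{1/2},\ell\tau^{-1/2})\Big\}\Big].
\end{equation}
Hence \eqref{eq:M} yields
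\begin{equation}\label{eq:step1b}
\tilde v/M=1+\cQ(Wf/M)+O_p(N/n).
\end{equation}

\emph{Step 2: the least squares fit.}
Let $\ip{g}{g'}_n$ be the sample covariance of $g(L)Z_i$ and $g'(L)Z_i$ over $m<i\le n$, with divisor $n-m$ and the second argument conjugated. By Lemma \ref{lem:quad}(i), the product of the two sample means has $\mathcal L^2$ norm at most
\begin{equation}\label{eq:means}
Cn^{-1/2}|g|_1\min(|g'|_2,\ n^{-1/2}|g'|_1).
\end{equation}
Applying the same lemma to each monomial of $g$ in the uncentered average, we obtain
\begin{equation}\label{eq:cov}
\|\ip{g}{g'}_n-\ip{g}{g'}\|\le Cn^{-1/2}|g|_1|g'|_2 .
\end{equation}
The roles of $g$ and $g'$ can be exchanged.

Put $y_j=\chi_j/\beta$, $G_{jk}=\ip{y_k}{y_j}$, $E_{jk}=\ip{y_k}{y_j}_n-G_{jk}$ and $\hat g_j=\ip{\rho}{y_j}_n$. Then $cI\le G\le CI$. The population normal equations give $\ip{\rho}{y_j}=0$. Write $\hat\Phi=\Phi_m-\alpha\sum_jx_j\chi_j$, so that the sample normal equations read $(G+E)x=\hat g$. By \eqref{eq:chi} and \eqref{eq:cov}, the Frobenius norm satisfies
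\[
\E\|E\|_{\rm F}^2\le\frac Cn\sum_{j,k}\min(t_j,t_k)\le\frac{C(m^2+\tau)}n\to0 ,
\]
and $\E|\hat g|_2^2\le Cm/n$ because $|\rho|_1\le C$. Thus $x$ is unique with probability tending to one, $|x|_2=O_p\{(m/n)^{1/2}\}$, and $x=G^{-1}\hat g-G^{-1}Ex$.

The first $q$ coordinates need separate treatment. Let $\omega_k=\tau$ for $k\le q$ and $\omega_k=m$ for $k>q$. For nonrandom $a\in\mathbb C^m$, define
\[
\Omega^2=\sum_k\omega_k|x_k|^2,\qquad S(a)^2=\sum_k|(a^*G^{-1}E)_k|^2/\omega_k .
\]
By \eqref{eq:cov}, $\|(a^*G^{-1}E)_k\|^2\le C|a|_2^2t_k/n$. Also $\sum_kt_k/\omega_k\le C$. Therefore
\begin{equation}\label{eq:lin}
\|a^*G^{-1}\hat g\|+\|S(a)\|\le Cn^{-1/2}|a|_2,\qquad|a^*x-a^*G^{-1}\hat g|\le\Omega S(a).
\end{equation}
Taking for $a$ the first $q$ coordinate vectors gives
\[
\Omega\le\tau^{1/2}\sum_{k\le q}|x_k|+m^{1/2}|x|_2\le O_p\{(\tau/n)^{1/2}\}(1+\Omega)+O_p(mn^{-1/2}).
\]
It follows that $\Omega=o_p(1)$.

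\emph{Step 3: the coloring factor.}
We have $\hat\Phi=\Phi_m(1-\hat u)$, where $\hat u=\sum_jx_jy_j/\rho$. Since $|\rho|\ge c$,
\[
\sup|\hat u|\le C\sum_jt_j^{1/2}|x_j|\le C\Omega=o_p(1).
\]
By the maximum principle, $\hat\Phi$ has no zero in the closed disc with probability tending to one.

Let $u^\circ=\sum_j(G^{-1}\hat g)_jy_j/\rho$. Evaluation at $z$ corresponds to a vector $a_z$ with $|a_z|_2^2\le C\sum_jt_j\le CN$. By \eqref{eq:lin}, $\|u^\circ(z)\|+\|S(a_z)\|\le C\epsilon_n$ uniformly in $z$. When $\Omega$ is small,
\[
\big||1-\hat u(z)|^{-2}-1-2\re u^\circ(z)\big|\le C\Omega\{|u^\circ(z)|+S(a_z)\}.
\]
The right side is $o_p(\epsilon_n)$ at $z=1$, and also after integration against the probability density $D$.

The $y_j$ span $\rho\,\cU(\Phi_m)$. So $u^\circ$ is the unique element of $\cU(\Phi_m)$ with $\ip{\rho u^\circ}{\rho u}=\ip{\rho}{\rho u}_n$ for all $u\in\cU(\Phi_m)$. In particular, it has real coefficients. Writing $\hat\eta$ for the estimated coloring factor and $\eta=f_m(1)/M_m$, we get
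\[
\frac{\hat\eta}{\eta}=\frac{|1-\hat u(1)|^{-2}}{\int D|1-\hat u|^{-2}}=1+2\Big\{u^\circ(1)-\int Du^\circ\Big\}+o_p(\epsilon_n).
\]
In the space $\cU(\Phi_m)$, the function $d$ equals $e_1-\Pi D=e_1-\int D(\zeta)e_\zeta$. The term in braces is therefore $\ip{u^\circ}{d}$. The Yule--Walker equations show that $f$ and $f_m$ have the same coefficients up to lag $m$. Hence $\ip{\rho u}{\rho u'}=\sigma_m^2\ip{u}{u'}$ on $\cU(\Phi_m)$, and
\[
\ip{u^\circ}{d}=\sigma_m^{-2}\ip{\rho}{\rho d}_n .
\]
Next, $\cU(\Phi_m)=\cU(\alpha)/(\beta\rho)$ with $c\le|\beta\rho|\le C$, so
\begin{equation}\label{eq:e}
|e_\zeta|_2^2\le C\sum_j|\chi_j(\zeta)|^2\le CN,\qquad|d|_2^2\le CN .
\end{equation}
Expanding $\rho d$ in the $y_j$ and using \eqref{eq:chi} gives $[\rho d]_2\le CN^{1/2}$ and $|\rho d|_1\le CN$. By \eqref{eq:means}, the mean correction in $\ip{\rho}{\rho d}_n$ is $O_p(N/n)$. The uncentered average has expectation $\ip{\rho}{\rho d}=0$. Lemma \ref{lem:edge}, applied to $\ol\rho,1,\rho d$, now gives
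\begin{equation}\label{eq:step3}
\hat\eta/\eta=1+2\cQ(wd)+o_p(\epsilon_n)=1+\cQ(2w\re d)+o_p(\epsilon_n).
\end{equation}
By \eqref{eq:M} and \eqref{eq:e}, both terms of $\psi$ have $|\cdot|_2^2\le CN$. So the random terms in \eqref{eq:step1b} and \eqref{eq:step3} are $O_p(\epsilon_n)$. Multiply these two expansions and note that $\eta M/v=1+b$. This proves (i) with $Q_n=\cQ(\psi)$, the uniform integrability being Lemma \ref{lem:quad}(ii).

\emph{Step 4: the variance.}
By \eqref{eq:e} and the formula for $e_\zeta$, we have $|e_\zeta(z)|\le\min(CN,2/|z-\zeta|)$. Hence $|\psi|_\infty\le\int|\psi|\le C\log(2+N)$. The variable $Q_n/\epsilon_n$ is a centered quadratic form whose symmetric array satisfies $\sum_iH_{i,i+k}^2=\psi_k^2/N$. If $N\to\infty$, Lemma \ref{lem:quad}(iii) with $\Gamma=I$ gives $n\Var(Q_n)=2|\psi|_2^2+o(N)$.

Suppose that $\ell/(m+\tau)\to\infty$. The first sum in \eqref{eq:e} is at most $C(m+\tau)$, so $|d|_2^2=o(\ell)$. Since $|f|_*\le Cv$, there is $k_n=o(\ell)$ with $\sum_{|k|>k_n}|\gamma_k|=o(v)$. Thus $M/v\to1$. Dominated convergence gives
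\begin{equation}\label{eq:shift}
|W|_2^2\sim2A\ell,\qquad\max_{|k|\le k_n}|(z^k-1)W|_2=o(\ell^{1/2}).
\end{equation}
So $Wf/v-W=\sum_k(\gamma_k/v)(z^k-1)W$ has norm $o(\ell^{1/2})$, and $\Sigma\sim4A\ell$.

Suppose instead that $m\to\infty$ or the model is well specified. Then $\sup|w-1|\to0$ by Lemma \ref{lem:baxter}. As $Wf/M=Dw/\int Dw$, the function $\psi$ differs by $o(N^{1/2})$ in $|\cdot|_2$ from
\[
D+2\re d=1+2\re\{e_1+\Theta(\ol\Theta D)_+\}.
\]
The two terms in braces are orthogonal elements of $z\mathbb H^2$. Hence $\Sigma=4\{\varkappa(\Phi_m)+\Lambda\}+o(N)$, and Lemma \ref{lem:baxter} gives $\varkappa(\Phi_m)=m+\tau+o(N)$.

To bound $\Lambda$, write $\ol\Theta D=z^{-m}W\sigma_m^2\ol{\Phi_m}^{\,-2}/M_m$. The function $\sigma_m^2\ol{\Phi_m}^{\,-2}$ has no positive powers, and its coefficients are bounded by $\int f_m=\gamma_0$. So the $k$th term of $W$ contributes at most $\max(k-m,0)$ positive powers, and
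\[
\Lambda^{1/2}\le\frac{\gamma_0}{M_m}\sum_{k>m}k^{1/2}|K(k/\ell)|.
\]
This vanishes in the stated case. It is at most $C\ell^{1/2}$ if $\ell\le\tau$, because then $\gamma_0/M_m\le C/\ell$. If $\ell>\tau$, then $\Lambda\le\int D^2\le C\ell$ by \eqref{eq:M}. This proves (ii).

\emph{Step 5: the bias.}
A well-specified model has $w=1$ and $b=0$. In general,
\[
w(1)\,b=\sum_{k\ne0}w_k(D_k-1),\qquad|D_k|\le1 .
\]
Lemma \ref{lem:baxter} thus gives $|b|\le Cm^{-s}$. If $\ell\ge m+\tau$, then $D\le CW$ by \eqref{eq:M}, so
\[
0\le1-D_k=\int D(1-\re z^k)\le C\{1-K(k/\ell)\}\le C|k/\ell|^{\min(p,s)}.
\]
Together with $|w-1|_*\le Cm^{-s}$, this proves (iii).

Finally, $(\hat v_{\ell,m}/v-1)/R_n^{1/2}=Y_n+o_p(1)$, where $Y_n=\{b+(1+b)Q_n\}/R_n^{1/2}$ has a uniformly integrable square. The map $y\mapsto\min(y^2,h)$ is bounded and uniformly continuous, so \eqref{eq:mse} follows from (ii).
\end{proof}

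\begin{proof}[Proof of Corollary \ref{cor:opt}]
Since $s>1/2$, we have $m=o(n^{1/2})$. Along every sequence in $\cP_s(T_n)$, Theorem \ref{thm:main} gives $b^2=O(m^{-2s})=O(m/n)$ and $\Sigma=\{4+o(1)\}\tau+O(m)$, with uniform constants. Part (iii) follows from \eqref{eq:mse}. For (i) and (ii), fix $h$, apply \eqref{eq:mse} to a sequence of nearly least favorable models, and use the monotonicity of $\MSE_h$ in $h$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
(iii) Form $\cU(\alpha)$ with $m=\deg\alpha$, and let $u=e_1/|e_1|_2$. By \eqref{eq:kappa} and \eqref{eq:chi}, $u(1)^2=\tau-q+\deg\alpha\sim\tau$ and $|u|_1\le C\tau^{1/2}$. For fixed $\theta\in\mathbb R$ and large $n$, the real polynomial $\alpha(1-\theta n^{-1/2}u)$ defines a model $P_\theta\in\mathcal N_n$.

The ratio of the spectral densities of $P_\theta$ and $P_0$ tends to one uniformly. So the log-likelihood ratio of $X_1,\ldots,X_q$ is $o_p(1)$. Conditioning on these observations gives, under $P_0$,
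\[
\log\frac{dP_\theta}{dP_0}=\frac\theta{n^{1/2}}\sum_{i=q+1}^nZ_iY_i-\frac{\theta^2}{2n}\sum_{i=q+1}^nY_i^2+o_p(1),\qquad Y_i=u(L)Z_i .
\]
Each $Y_i$ is standard normal and depends only on the past. As in \eqref{eq:cov}, $n^{-1}\sum_iY_i^2=1+O_p\{(\tau/n)^{1/2}\}$. The martingale differences $Z_iY_i$ have bounded fourth moments. By the martingale central limit theorem, the family is locally asymptotically normal with unit information.

Put $\epsilon=n^{-1/2}u(1)$, so that $v_\theta=v_0(1-\theta\epsilon)^{-2}$. With $\check\theta=(\check v/v_0-1)/(2\epsilon)$,
\[
(\check v/v_\theta-1)/(2\epsilon)=\{1+o(1)\}(\check\theta-\theta)+o(1),
\]
where the $o(1)$ terms are nonrandom. For such a family, the local asymptotic minimax theorem \citep[Theorem 3.11.5]{vw} states that every estimator sequence satisfies
\[
\sup_{I\text{ finite}}\liminf_n\max_{\theta\in I}\E_\theta\min\{(\check\theta-\theta)^2,h\}\ge\E\min(\xi^2,h),\qquad\xi\sim\mathrm N(0,1).
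\]
Since $4\epsilon^2\sim4\tau/n$, letting $h\to\infty$ proves (iii).

(ii) Fix $\delta\in(0,1)$ and take $\alpha=1-rz$ with $\tau=(1-\delta)T_n$. Then $\mathcal N_n\subset\cP_s(T_n)$ for large $n$. Apply (iii) and let $\delta\to0$.

(i) It suffices to consider subsequences on which $T_n/n^{1/(2s+1)}$ diverges or is bounded. In the first case use the preceding argument, whose bound is positive for every $h>0$. In the second case take $\alpha=1$, $\mu=0$, $\sigma=1$, Gaussian noise and $J=\lceil n^{1/(2s+1)}\rceil$. Compare $\beta=1$ with
\[
\beta=1-\tfrac12(1+J)^{-s-1}(z+\cdots+z^J).
\]
A Neumann series shows that both models lie in $\cP_s(q)$. Their long-run variances are of order one and differ by at least $cJ^{-s}$. The covariance matrix $\Gamma$ of the second model has eigenvalues in $[c,C]$. So the Kullback--Leibler divergence is at most $C\|\Gamma-I\|_{\rm F}^2\le Cn\int(f-1)^2\le CnJ^{-2s-1}\le C$. When the divergence is at most $C$, every test has an error probability of at least $e^{-C}/4$ under one of the two models \citep[Theorem 2.2]{tsybakov}. As $R_n^\star=O(J^{-2s})$, this proves (i).
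\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:ar1}]
Let $t=1/(1-r)\sim\tau/2$, and write $f_U,\gamma_k^U,v_U$ for the quantities of $U$. Since $f=f_U/|1-rz|^2$,
\[
2(\gamma_0-\gamma_1)=\int|1-z|^2f\to\gamma_0^U,\qquad(1-r^2)\gamma_0\to v_U .
\]
Thus $\Phi_1=1-\phi z$ with $\phi=\gamma_1/\gamma_0$ and $1/(1-\phi)\sim\lambda t$. Moreover,
\begin{equation}\label{eq:conv}
\frac{\gamma_k}v=\sum_j\frac{\gamma_j^U}{v_U}\,\frac{r^{|k-j|}}\tau,\qquad1+b=\frac{M/v}{M_1/f_1(1)}.
\end{equation}
The law with mass $r^{|k|}/\tau$ at $k/t$ converges, with all moments, to the standard Laplace law. Also $\sum_j|j|^p|\gamma_j^U|<\infty$, which justifies taking limits term by term in $j$. Passing to subsequences leaves three cases.

If $\ell/t\to0$, then $\tau\gamma_k/v$ is bounded and tends to one uniformly for $|k|\le(\ell t)^{1/2}$. Since $W(1)\ge c\ell$, we obtain $M/v\sim W(1)/\tau$. Likewise $M_1/f_1(1)\sim W(1)/(\lambda\tau)$. Hence $1+b\to\lambda\ne1$.

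If $\ell/t\to x\in(0,\infty)$, then $1+b\to\mathcal G(x)/\mathcal G(x/\lambda)$, where
\[
\mathcal G(x)=\int_0^\infty K(y/x)e^{-y}dy=\int_{\mathbb R}\frac{\mu_K(d\omega)}{1+\omega^2/x^2}.
\]
Here $\mu_K$ is the probability law with characteristic function $K$. The function $\mathcal G$ is positive and strictly increasing, so the limit differs from one.

If $\ell/t\to\infty$, note that $\{K(y)-1\}/|y|^p$ is bounded and tends to $B$ at zero. Then \eqref{eq:conv} gives $M/v-1\sim Bp!\,(t/\ell)^p$, and similarly $M_1/f_1(1)-1\sim Bp!\,(\lambda t/\ell)^p$. Thus $b\sim B\xi_p\ell^{-p}$ with $\xi_p\sim p!\,(1-\lambda^p)t^p$. Also $\Sigma\sim4A\ell$.

The consistency claim now follows from Theorem \ref{thm:main}(i). In all three cases \eqref{eq:mse} applies with $R_n=b^2+(1+b)^2\Sigma/n$. In the first two, $R_n$ stays away from zero. In the third, $R_n\sim B^2\xi_p^2\ell^{-2p}+4A\ell/n$. The minimum of this expression is the stated bound, and its minimizer satisfies $\tau\ll\ell\ll n$.

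Lastly, put $X_i^\circ=X_i-\bar X_n=O_p(\gamma_0^{1/2})$. Direct calculation gives
\[
\hat\phi_1=\frac{n\tilde\gamma_1-X^\circ_1X^\circ_n/(n-1)}{n\tilde\gamma_0-n(X^\circ_n)^2/(n-1)}.
\]
By \eqref{eq:step1b} with the Bartlett kernel and $\ell=1$, $\tilde\gamma_0/\gamma_0\to1$ in probability. So $\hat\phi_1-\tilde\gamma_1/\tilde\gamma_0=O_p(1/n)$. The replacement changes $\hat\Phi$ uniformly by a factor $1+O_p(\tau/n)=1+o_p(\epsilon_n)$, which is negligible.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:quad}]
Take $H$ symmetric. Let $y=|1-z|^2$, $J=\lfloor\log(n/T_n)/(4\log220)\rfloor$, and
\[
a_j=\frac{T_n^2}{16}\Big(1-\frac j{2J}\Big),\qquad f^{(j)}=\frac1{1+a_jy}\qquad(j=0,\ldots,J).
\]
The function $f^{(j)}$ belongs to a centered Gaussian $\AR(1)$ model with $v=1$. Its coefficient $\varrho_j\in(0,1)$ satisfies $(1+\varrho_j)/(1-\varrho_j)=(1+4a_j)^{1/2}$, so the model lies in $\cP_s(T_n)$ for large $n$. Put $\epsilon^2=\max_j\E_j(\check v-1)^2$. A quadratic polynomial $Y$ in Gaussian variables satisfies $\|Y\|_4\le3\|Y\|$ \citep[Theorem 5.10]{janson}. By the Paley--Zygmund inequality, it suffices to prove $\epsilon^2\ge cJT_n/n$. We may assume that $\epsilon\le(T_n/n)^{1/4}/2$.

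Let $e_\zeta$ and $\varkappa$ refer to $\Phi=\prod_{j=1}^J(1-\varrho_jz)$ with $m=J$. Then
\[
|e_\zeta|_2^2=\sum_{j=1}^J\frac{1-\varrho_j^2}{|1-\varrho_j\zeta|^2}\le\varkappa,\qquad\varkappa\ge cJT_n .
\]
Hence $g=\re e_1/\varkappa$ satisfies $g(1)=1$, $|g|\le1$ and $\int g^2=1/(2\varkappa)$. Also $g=P(y)/\prod_{j=1}^J(1+a_jy)$ for a real polynomial $P$ of degree at most $J$. Partial fractions give
\[
f^{(0)}g=\sum_{j=0}^Jc_jf^{(j)},\qquad c_j=P(-1/a_j)\prod_{i\ne j}\frac{a_j}{a_j-a_i},\qquad\sum_jc_j=1 .
\]
On $[0,1/a_0]$ we have $|P|\le2^J$. By Chebyshev's extremal inequality, a polynomial of degree at most $J$ bounded by one on $[-1,1]$ is bounded by $10^J$ on $[-5,5]$. Thus $|P(-1/a_j)|\le20^J$, and
\[
\sum_j|c_j|\le20^J\sum_j\frac{(2J)^J}{j!\,(J-j)!}\le(80e)^J\le220^J\le(n/T_n)^{1/4}.
\]
Let $\Gamma(\cdot)$ be the $n\times n$ Toeplitz matrix of a function. Since $\E_j\check v=\tr\{H\Gamma(f^{(j)})\}$, linearity gives $\tr\{H\Gamma(f^{(0)}g)\}\ge1-\epsilon\sum_j|c_j|\ge1/2$.

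Let $V$ be the lower bidiagonal whitening matrix with $V\Gamma(f^{(0)})V^\top=I$, and put $\Xi=V\Gamma(f^{(0)}g)V^\top$. Deleting the first row and column of $\Xi$ leaves a Toeplitz matrix of $g$. The operator norm of $\Xi$ is at most one because $|g|\le1$. So $\|\Xi\|_{\rm F}^2\le n/(2\varkappa)+2$. As $\Var_0(\check v)=2\|V^{-\top}HV^{-1}\|_{\rm F}^2$, the Cauchy--Schwarz inequality yields
\[
\frac14\le\{\tr(V^{-\top}HV^{-1}\Xi)\}^2\le\frac{\epsilon^2}2\Big(\frac n{2\varkappa}+2\Big).
\]
Since $JT_n=o(n)$, this gives $\epsilon^2\ge cJT_n/n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
Put $F=1/\alpha$ and take $m=0$ in the weighted norms, so that $N\sim\ell$. The autocovariances of $Z$ have the summable envelope $|\gamma_k^Z|\le\sum_i\delta_i^\star\delta^\star_{i+|k|}$, and $v=v_ZF(1)^2$. Thus \eqref{eq:FW} holds, $|f|_1\le Cv$ and $M/v\to1$. The proof of \eqref{eq:step1} used neither positivity of $K$ nor uncorrelatedness of $Z$, so \eqref{eq:step1} holds with remainder $O_p(v\ell/n)$. By \eqref{eq:shift}, $W|F|^2/v-W/v_Z$ has norm $o(\ell^{1/2})$. Lemma \ref{lem:quad}(i) then gives
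\[
\hat v/v=\eta_\star M/v+\cQ(W)/v_Z+o_p\{(\ell/n)^{1/2}\}.
\]
The symmetric array of $\cQ(W)$ is $H_{ij}=n^{-1}K\{(i-j)/\ell\}\mathbf 1\{1\le\max(i,j)\le n\}$. By \eqref{eq:shift}, $\|H\|_{\rm F}^2\sim2A\ell/n$, and a fixed shift of either index changes $H$ by $o(\|H\|_{\rm F})$. Therefore
\[
\tr(H\Gamma H\Gamma)=\sum_{k,l}\gamma_k^Z\gamma_l^Z\sum_{i,j}H_{ij}H_{i+k,j+l}\sim v_Z^2\|H\|_{\rm F}^2 .
\]
Parts (ii) and (iii) of Lemma \ref{lem:quad}, applied to $H/\|H\|_{\rm F}$, complete the proof.
\end{proof}

\subsection{Proof of lemmas}\label{sec:lemmas}

\begin{lemma}[A Baxter inequality uniform in the roots]\label{lem:baxter}
For every model in $\cP_s(\infty)$ and every $m\ge q$,
\[
|\rho-1|_*+|w-1|_*\le Cm^{-s},\qquad c\le|\rho|\le C,\qquad c\le w\le C .
\]
If $m\to\infty$ or the model is well specified, then $\varkappa(\Phi_m)=\{1+o(1)\}(m+\tau)+O(m^{1/2})$.
\end{lemma}

\begin{proof}
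Since $w=|\rho|^2/\int|\rho|^2$, the claims about $w$ follow from those about $\rho$.

\emph{Large orders.} Let $\beta^\circ$ be $\beta$ truncated at degree $m-q$. For $j>m-q$ we have $m\le qj$, so
\[
|\beta-\beta^\circ|_*\le\sum_{j>m-q}|\beta_j|\{(q+1)j/m\}^s\le Cm^{-s}.
\]
Let $m\ge m_0$, where $m_0$ is a sufficiently large constant. Then $\beta^\circ$ has no zero in the closed disc and $|1/\beta^\circ|_*\le C$. For $\Phi^\circ=\alpha\beta^\circ$,
\[
\Theta_{\Phi^\circ}=z^{m-q}\,\frac{\ol{\beta^\circ}}{\beta^\circ}\prod_{j=1}^q\frac{z-\ol{r_j}}{1-r_jz}
\]
satisfies $|\Theta_{\Phi^\circ}|_*\le C$. So the projection $\Pi$ onto $\cU(\Phi^\circ)$ obeys $|\Pi g|_*\le C|g|_*$, however close the $r_j$ are to one.

Write $\Phi_m=\Phi^\circ(1+u)$ with $u\in\cU(\Phi^\circ)$. Also write $|\Phi^\circ|^2f=|\beta^\circ/\beta|^2=1+g$, where $|g|_*\le Cm^{-s}$. The normal equations say that $\Pi\{(1+u)(1+g)\}=0$, that is,
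\[
u=-\Pi\{(1+u)g\}.
\]
Hence $|u|_*\le Cm^{-s}(1+|u|_*)$. The norm $|u|_*$ is finite because $u$ is rational without poles in the closed disc. Thus $|u|_*\le Cm^{-s}$, and $\rho=(1+u)\beta^\circ/\beta$ satisfies $|\rho-1|_*\le Cm^{-s}\le1/2$.

Since $\cU(\Phi_m)=\cU(\Phi^\circ)/(1+u)$, formula \eqref{eq:kappa} gives $\varkappa(\Phi_m)=\{1+O(m^{-s})\}\varkappa(\Phi^\circ)$ and
\[
\varkappa(\Phi^\circ)=m-q+\tau-2\dot\beta^\circ(1)/\beta^\circ(1)=m+\tau+O(m^{1/2}).
\]
In the well-specified case $\Phi_m=\Phi^\circ$, so the last display applies directly for any $m$.

\emph{Bounded orders.} For $q\le m<m_0$, it remains to show that $|\rho|_*\le C$ and $|\rho|\ge c$. Now let $g=|\beta|^{-2}$ and $\varphi=\beta\rho=\Phi_m/\alpha=1+\sum_jx_j\chi_j$. The normal equations state that $\varphi g\perp\cU(\alpha)$, or
\[
\sum_kG_{jk}x_k=-\ip{g}{\chi_j},\qquad G_{jk}=\ip{g\chi_k}{\chi_j}.
\]
By \eqref{eq:chi}, $|G_{jk}|\le|g|_1|\chi_k|_1|\chi_j|_\infty\le C(t_k/t_j)^{1/2}$ and $|\ip{g}{\chi_j}|\le Ct_j^{-1/2}$. Thus the vector $(t_j^{1/2}x_j)$ solves a system with bounded matrix $(t_j^{1/2}G_{jk}t_k^{-1/2})$ and bounded right side. The determinant of this matrix is $\det G\ge C_0^{-2m_0}$. Cramer's rule gives $t_j^{1/2}|x_j|\le C$. Hence $|\varphi|_*\le C$ and $|\rho|_*\le C$.

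For the lower bound, $\varphi g\perp\cU(\alpha)$ implies that
\[
\varphi g=\ol{y}+z\Theta_\alpha y',\qquad y,y'\in\mathbb H^2 .
\]
The second term is $(\varphi g)_+$, so $|y|$ and $|y'|$ are at most $|\varphi g|_1\le C$ on the circle. As $\varphi-1\in\cU(\alpha)$, we have $\ol{y(0)}=\int\varphi g=\int|\varphi|^2g=\sigma_m^2$. The function $\Theta_\alpha\ol\varphi=z^m\ol{\Phi_m}/\alpha$ is analytic in the disc. Therefore
\[
\varphi y-z(\Theta_\alpha\ol\varphi)y'=2\re(\varphi y)-|\varphi|^2g
\]
belongs to $\mathbb H^2$ and is real on the circle. It is thus constant and equals its value $\sigma_m^2\ge1$ at zero. Consequently $1\le|\varphi|(|y|+|y'|)\le C|\varphi|$, and $|\rho|\ge c$.
\end{proof}

The next lemma adapts the coupling and finite-dependence arguments of \citet{wu} and \citet{lw} to arbitrary arrays.

\begin{lemma}[Quadratic forms]\label{lem:quad}
Let $Z$ satisfy Assumption \ref{as:Z} and have covariance matrix $\Gamma$. For an absolutely summable real array $H$, put $Q(H)=\sum_{i,j}H_{ij}\{Z_iZ_j-\E(Z_iZ_j)\}$.

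\noindent(i) $\|\sum_ia_iZ_i\|_4\le C|a|_2$ and $\|Q(H)\|\le C\|H\|_{\rm F}$. The same holds for complex coefficients.

\noindent(ii) The variables $Q(H)^2$ are uniformly integrable over all such $Z$ and all $\|H\|_{\rm F}\le1$.

\noindent(iii) If $H=H_n$ is symmetric, $\|H\|_{\rm F}=O(1)$, and $\sum_iH_{i,i+k}^2\to0$ for each $k$, then $\Var\{Q(H)\}=2\tr(H\Gamma H\Gamma)+o(1)$.
\end{lemma}

\begin{proof}
Let $Y,Y'$ be centered stationary causal functions of $(\varepsilon_i)$, and let $r\ge2$. Decompose a sum into martingale differences with respect to $(\varepsilon_k)$. The $\mathcal L^r$ norm of the $k$th difference is at most that of the change caused by resampling $\varepsilon_k$. Burkholder's and Young's inequalities then give $\|\sum_ia_iY_i\|_r\le C_r\Delta_r(Y)|a|_2$. By H\"older's inequality, the $k$th difference of $\sum_{i,j}H_{ij}Y_iY'_j$ has $\mathcal L^r$ norm at most
\[
\sum_i\delta_{2r,i-k}(Y)\Big\|\sum_jH_{ij}Y_j'\Big\|_{2r}+\sum_j\delta_{2r,j-k}(Y')\Big\|\sum_iH_{ij}Y_i\Big\|_{2r}.
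\]
Inserting the linear bound and using the same two inequalities, we get
\begin{equation}\label{eq:bil}
\Big\|\sum_{i,j}H_{ij}\{Y_iY_j'-\E(Y_iY_j')\}\Big\|_r\le C_r\Delta_{2r}(Y)\Delta_{2r}(Y')\|H\|_{\rm F}.
\end{equation}
This proves (i), with real and imaginary parts treated separately.

Let $Z_i^J=\E(Z_i\mid\varepsilon_{i-J},\ldots,\varepsilon_i)$, and define $Q^J$ and $\Gamma^J$ accordingly. Jensen's inequality gives $\delta_{4,i}(Z^J)\le\delta_i^\star$, and telescoping gives $\|Z_0-Z_0^J\|_4\le\sum_{j>J}\delta_j^\star$. Hence
\[
\Delta_4(Z-Z^J)\le2\sum_i\min\Big(\delta_i^\star,\sum_{j>J}\delta_j^\star\Big)\to0\qquad(J\to\infty).
\]
By \eqref{eq:bil}, $\|Q-Q^J\|\to0$ uniformly for bounded $\|H\|_{\rm F}$. By the linear bound, $\Gamma^J\to\Gamma$ uniformly in operator norm. For fixed $J$ we have $\Delta_\nu(Z^J)\le2(J+1)C_0$, so \eqref{eq:bil} bounds $Q^J$ in $\mathcal L^{\nu/2}$. As $\nu/2>2$, part (ii) follows.

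For symmetric $H$,
\[
\Var(Q^J)=2\tr(H\Gamma^JH\Gamma^J)+\sum_{i,j,k,l}H_{ij}H_{kl}\operatorname{cum}(Z_i^J,Z_j^J,Z_k^J,Z_l^J).
\]
The cumulants are bounded, and they vanish unless all four indices are within $3J$ of each other. The last sum is therefore at most $C_J\sum_{|i-j|\le3J}H_{ij}^2$ in absolute value. Letting $n\to\infty$ and then $J\to\infty$ proves (iii).
\end{proof}

\begin{lemma}[Edge effects]\label{lem:edge}
Let $Z$ satisfy Assumption \ref{as:Z}, and let $g,g',g''$ have real summable coefficients. Suppose that each set $I_{jkl}\subset\mathbb Z$ differs from $\{1,\ldots,n\}$ in at most $C(N+|j|+|k|+|l|)$ points. Then
\[
S=\frac1n\sum_{j,k,l}g_jg_k'g_l''\sum_{i\in I_{jkl}}Z_iZ_{i-|j+k+l|}
\]
satisfies $\|S-\E S-\cQ(gg'g'')\|\le C[g]_1[g']_1[g'']_2N^{1/2}/n$.
\end{lemma}

\begin{proof}
Fix $j$ and $k$. The corresponding part of the difference is a centered quadratic form. Each $l$ contributes at most $C(N+|j|+|k|+|l|)$ entries of size $|g_jg_k'g_l''|/n$, all on one diagonal. Each diagonal serves at most two values of $l$. Moreover,
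\[
N+|j|+|k|+|l|\le N(1+|j|/N)(1+|k|/N)(1+|l|/N).
\]
Apply Lemma \ref{lem:quad}(i), and sum over $j$ and $k$ by Minkowski's inequality.
\end{proof}

\end{document}
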